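# Separable One-Bit Sensing of Low-Rank and Bisparse Matrices: Rank One Is the Hard Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note examines how well a low-rank and bisparse matrix $X$ can be recovered from the $m=p^2$ signs of $AXB^\top$, where $A$ and $B$ have $p$ rows. First, the best worst-case error is shown to decay only like $m^{-1/2}$, but solely because of matrices close to rank one. As the distance $\tau$ to rank one grows, the error passes through $m^{-3/2}/\tau$ and reaches the rate $m^{-1}$, which no sensing map can improve. For bounded rank, our lower and upper estimates agree up to logarithms in all three regimes. Next, complex factors are proved to give the rate $m^{-1}$ with no exceptional matrices. Finally, this rate is attained, up to logarithms, by a semidefinite program followed by sparse recovery.

## I. Introduction

Let $\Sigma^{[r]}_{(s)}$, with $r\le s\le n$, consist of the real $n\times n$ matrices of rank at most $r$ that have at most $s$ nonzero rows and at most $s$ nonzero columns. Write $\widetilde\Sigma$ for its elements of unit Frobenius norm. Foucart and Jacques [1] studied the *consistency width* of this set: the largest distance between two elements sharing the same $m$ one-bit measurements, minimized over all linear sensing maps. They proved that
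$$
c\,\frac{rs}{m}\ \le\ \mathrm{CW}^m(\widetilde\Sigma)\ \le\ C\,\frac{rs}{m}\ln\Big(\frac{nm}{rs}\Big). \tag{1}
$$
For practical recovery they used a factorized scheme, in which $X$ is compressed to $AXB^\top$ and a dense Gaussian map is applied before signs are taken. That inner map costs one dense matrix per bit. We ask what is lost when it is dropped, so that one observes
$$
Y=\operatorname{sgn}(AXB^\top)\in\{\pm1\}^{p\times p},\qquad A,B\in\mathbb R^{p\times n}. \tag{2}
$$

These $m=p^2$ bits depend on only $2n\sqrt m$ parameters, and they can be very redundant. If $X=uv^\top$, then $Y$ is determined by the signs of the entries of $Au$ and $Bv$. It turns out that closeness to rank one is the only obstruction. Put
$$
\rho(X):=\min_{\operatorname{rank}Z\le1}\|X-Z\|_F,\qquad \widetilde\Sigma_\tau:=\{X\in\widetilde\Sigma:\rho(X)\ge\tau\},\qquad L:=\ln(np).
$$
For $r\ge2$, $s\ge3$ and $p\ge CrsL$, Section II gives the following bounds on the largest distance between elements of $\widetilde\Sigma_\tau$ that produce the same $Y$.

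| Distance to rank one | Lower bound, all $A,B$ | Upper bound, Gaussian $A,B$ |
|---|---|---|
| $\tau\le c\,s^2/p^2$ | $c\,s/p$ | $C\,sL/p$ |
| $C\,rs^2L^2/p^2\le\tau\le sL/p$ | $c\,s^2/(\tau p^3)$ | $C\,rs^2L^2/(\tau p^3)$ |
| $sL/p\le\tau\le1/4$ | $c\,rs/p^2$ | $C\,rsL/p^2$ |

The last row matches (1). Between the first two rows, the error drops by a factor of order $s$ while $\tau$ changes only by a factor of order $rL^2$. Section III removes the restriction on $\rho(X)$ by using complex factors, and Section IV gives a practical decoder.

The map (2) was proposed for image hashing by Gong et al. [2]. Kim and Choi [3] analyzed a dithered variant through the mean Hamming distance and the covariance of two bits, for a fixed pair of matrices. The degeneracy of rank one is familiar from one-bit matrix completion [4], where noise is used to cure it. The known guarantees of order $1/m$, theoretical [5], [1] or algorithmic [6], use independent sensing matrices. For partial circulant maps, the guarantees of [7] decay no faster than $m^{-1/2}$. We know of no earlier uniform error bound for (2).

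**Notation.** The rows of $A$ and $B$ are $a_i$ and $b_j$, and $[p]:=\{1,\dots,p\}$. Two matrices are *consistent* if they give the same $Y$; the value $\operatorname{sgn}(0)\in\{\pm1\}$ is fixed arbitrarily. A *Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries unless stated otherwise. Orthonormality of matrices refers to the Frobenius inner product, and $\|\cdot\|_*$ is the nuclear norm. For vectors, $\|\cdot\|$ is the Euclidean norm and
$$
\|x\wedge w\|^2:=\|x\|^2\|w\|^2-\langle x,w\rangle^2=\sum_{k<l}(x_kw_l-x_lw_k)^2.
$$
We assume $n\ge2$. The letters $C,c$ denote positive absolute constants that may vary between occurrences.

## II. Separable consistency width

For a set $\mathcal K$ of unit-norm matrices, define
$$
\mathrm{SW}^p(\mathcal K):=\inf_{A,B\in\mathbb R^{p\times n}}\ \sup\{\|X-X'\|_F:\ X,X'\in\mathcal K\text{ consistent}\}.
$$
As in [1, Proposition 1], this is within a factor two of the smallest worst-case error of any decoder based on (2).

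### A. Lower estimate

**Theorem 1.** *Let $p\ge s\ge3$. For every $r$, one has $\mathrm{SW}^p(\widetilde\Sigma)\ge c\,s/p$. If $r\ge2$, then*
$$
\mathrm{SW}^p(\widetilde\Sigma_\tau)\ge c\,\frac sp\qquad\text{for }\tau\le c\,\frac{s^2}{p^2}, \tag{3}
$$
$$
\mathrm{SW}^p(\widetilde\Sigma_\tau)\ge c\,\frac{rs}{p^2}+c\min\Big\{\frac sp,\frac{s^2}{\tau p^3}\Big\}\qquad\text{for }0<\tau\le\frac14. \tag{4}
$$

Instead of counting cells as in [1], we exhibit a long cell, using an idea from vector balancing [8]. The tool is Šidák's inequality [9]: centered jointly normal variables satisfy $\mathbb P(|\xi_i|<t_i\ \forall i)\ge\prod_i\mathbb P(|\xi_i|<t_i)$.

**Lemma 1.** *Let $(u_i,\Theta_i)_i$ be a finite random family of unit vectors $u_i\in\mathbb R^k$ and finite sets $\Theta_i\subset\mathbb R$. Let $\xi\sim\mathcal N(0,1)$ be independent of it. Suppose that $\varepsilon>0$ satisfies*
$$
\sum_i\mathbb P\big(\operatorname{dist}(\xi,\Theta_i)\le\lambda\varepsilon\big)\le k(\lambda+\sqrt\lambda)\qquad\text{for all }\lambda>0. \tag{5}
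$$
*Then, with positive probability, there exist $x,w\in\mathbb R^k$ such that $\|x\|\le2\sqrt k$, $\|w\|=c\,\varepsilon\sqrt k$, and $|\langle u_i,w\rangle|<\operatorname{dist}(\langle u_i,x\rangle,\Theta_i)$ for all $i$.*

*Proof.* Set $f(t):=-\ln\mathbb P(|\xi|<t)$. Since $|f'(t)|$ is $O(1/t)$ near zero and decays rapidly at infinity, the constant $C_0:=\int_0^\infty(\lambda+\sqrt\lambda)|f'(\lambda)|\,d\lambda$ is finite. Take $x$ Gaussian and put $D_i:=\operatorname{dist}(\langle u_i,x\rangle,\Theta_i)$. By (5),
$$
\mathbb E\sum_if(D_i/\varepsilon)=\int_0^\infty\sum_i\mathbb P(D_i\le\lambda\varepsilon)\,|f'(\lambda)|\,d\lambda\le C_0k.
$$
By Markov's inequality, with probability at least $1/4$ we have both $\sum_if(D_i/\varepsilon)\le2C_0k$ and $\|x\|\le2\sqrt k$. Fix such an outcome.

By Šidák's inequality, a Gaussian vector $g$ satisfies $\varepsilon|\langle u_i,g\rangle|<D_i$ for all $i$ with probability at least $e^{-2C_0k}$. A volume estimate gives $\mathbb P(\|g\|\le c\sqrt k)\le(c\sqrt e)^k$, which is smaller if $c$ is small. Hence some such $g$ has $\|g\|>c\sqrt k$, and we shrink $\varepsilon g$ to obtain $w$. ∎

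For $q$ singletons $\Theta_i$, condition (5) holds with $\varepsilon=k/q$. After halving $w$, we conclude that for any $q\ge k$ affine functions $h_i$ on $\mathbb R^k$ there are $x,w$ with
$$
\|x\|\le2\sqrt k,\qquad\|w\|=c\,\frac kq\sqrt k,\qquad|h_i(x+w)-h_i(x)|\le\tfrac12|h_i(x)|\ \text{ for all }i. \tag{6}
$$

*Proof of Theorem 1.* Fix $A$ and $B$. All matrices below are supported on $[s]\times[s]$. We use the following elementary fact. If $Z,Z'$ are orthogonal to $M$ and have norm at most $C\|M\|_F$, then the normalizations of $M+Z$ and $M+Z'$ are at least $c\|Z-Z'\|_F/\|M\|_F$ apart.

*Proof of (3).* Let $k=s-1$. Apply (6) on $\operatorname{span}(e_2,\dots,e_s)$ to the functions $x\mapsto\langle a_i,\sqrt k\,e_1+x\rangle$. This gives $u=\sqrt k\,e_1+x$ and $w\perp e_1$ with $|\langle a_i,w\rangle|\le\frac12|\langle a_i,u\rangle|$ for all $i$. In the same way, $B$ gives $v$ and $z$. Set
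$$
X_t:=(u+tw)v^\top+wz^\top,\qquad t\in\{0,1\}.
$$
Each entry of $AX_tB^\top$ differs from that of $Auv^\top B^\top$ by at most three quarters of the modulus of the latter. So $X_0$ and $X_1$ are consistent.

Both have $(1,1)$ entry $k$ and norm at most $Ck$, while $\|X_1-X_0\|_F\ge ck\cdot k/p$. Their normalizations are therefore at least $cs/p$ apart. The two nonzero singular values of $X_t$ have product
$$
\|u\wedge w\|\,\|v\wedge z\|\ge k\|w\|\|z\|\ge ck^2(k/p)^2,
$$
so $\rho(X_t)/\|X_t\|_F\ge cs^2/p^2$. This proves (3). Omitting the term $wz^\top$ proves the first assertion of the theorem for every $r$.

*First term of (4).* Let $k=r(s-2)$ and $M=\sqrt k(e_1e_1^\top+e_2e_2^\top)$. Apply (6) to the $p^2$ functions $Z\mapsto a_i^\top(M+Z)b_j$, with $Z$ supported on $\{3,\dots,s\}\times[r]$. We obtain two consistent matrices of rank at most $r$ and norm at most $\sqrt{11k}$. Their upper left $2\times2$ block shows that $\rho\ge\sqrt k$. Their normalizations thus lie in $\widetilde\Sigma_{1/4}$, and they are at least $ck/p^2$ apart.

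*Second term of (4).* Let $k=s-2$. Draw independent, uniformly distributed orthonormal bases $(f_1,\dots,f_s)$ of $\mathbb R^s$ and $(v,v')$ of $\mathbb R^2$. For $x\in\mathbb R^k$, put
$$
X(x):=\Big(\sqrt k\,f_1+\sum_{l=1}^kx_lf_{l+2}\Big)v^\top+4\tau\sqrt k\,f_2v'^\top.
$$
Discard the $a_i$ that vanish on $[s]$ and the $b_j$ that vanish on $[2]$, since they only produce zero entries. Let $\tilde a_i:=(\langle a_i,f_{l+2}\rangle)_{l\le k}$ and $u_i:=\tilde a_i/\|\tilde a_i\|$. Almost surely, $a_i^\top X(x)b_j$ is a nonzero multiple, not depending on $x$, of
$$
\langle u_i,x\rangle+y_i+4\tau t_i\chi_j,
$$
where
$$
y_i=\frac{\sqrt k\langle a_i,f_1\rangle}{\|\tilde a_i\|},\qquad t_i=\frac{\sqrt k\langle a_i,f_2\rangle}{\|\tilde a_i\|},\qquad\chi_j=\frac{\langle b_j,v'\rangle}{\langle b_j,v\rangle}.
$$
The variable $t_i$ has Student's distribution with $k$ degrees of freedom, so $\mathbb E|t_i|^{1/2}\le C$. The variable $\chi_j$ is standard Cauchy, so $\mathbb P(|\chi_j|>z)\le1/z$.

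Take $\Theta_i:=\{-y_i-4\tau t_i\chi_j\}_j$ and condition on the basis $(f_l)$. For any $z>0$, the expected number of points of $\Theta_i$ farther than $z$ from $-y_i$ is at most $4\tau p|t_i|/z$. As the density of $\xi$ is below $1/2$,
$$
\mathbb P\big(\operatorname{dist}(\xi,\Theta_i)\le\delta\ \big|\ (f_l)\big)\le\inf_{z>0}\Big(z+\delta+\frac{4\tau p|t_i|\delta}{z}\Big)=\delta+4\sqrt{\tau p|t_i|\delta}.
$$
The sum in (5) is thus at most $p\lambda\varepsilon+Cp\sqrt{\tau p\lambda\varepsilon}$. Hence (5) holds with $\varepsilon=c\min\{k/p,\,k^2/(\tau p^3)\}$.

Lemma 1 now provides consistent matrices $X(x)$ and $X(x+w)$. Each has norm at most $\sqrt{11k}$ and second singular value $4\tau\sqrt k$. Their normalizations lie in $\widetilde\Sigma_\tau$ and are at least $c\varepsilon$ apart. ∎

### B. Upper estimate

**Theorem 2.** *Let $A,B\in\mathbb R^{p\times n}$ be independent Gaussian matrices with $p\ge s$. With probability at least $1-Ce^{-s}$, all consistent $X,X'\in\widetilde\Sigma$ satisfy*
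$$
\|X-X'\|_F\le C\,\frac{sL}p. \tag{7}
$$
*If $p\ge CrsL$, then those with $\rho(X)\ge C\,rs^2L^2/p^2$ also satisfy*
$$
\|X-X'\|_F\le C\,\frac{rsL}{p^2}\,\max\Big\{1,\frac{sL}{p\,\rho(X)}\Big\}. \tag{8}
$$

The argument for independent measurements [5] does not apply, because the $p^2$ bits come from only $2p$ random vectors. We proceed in two stages. The rows of $A$ are first shown to separate pairs of $n\times3$ matrices, whose complexity does not involve $r$. The rows of $B$ then take care of all pairs of rank-$r$ matrices. Near rank one, we use only those $b_j$ that are almost orthogonal to the leading right singular vector of $X$.

Two simple facts are needed. First, let $X,W$ be orthonormal and let $X'=\cos\varphi\,X+\sin\varphi\,W$ with $\varphi\in[0,\pi]$. For $y,z>0$,
$$
0<a^\top Xb\le y,\quad a^\top Wb\le-z,\quad a^\top X'b\ge0\qquad\Longrightarrow\qquad\|X-X'\|_F\le\varphi\le y/z. \tag{9}
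$$
Indeed, the hypotheses force $\varphi<\pi/2$ and $\tan\varphi\le y/z$.

Second, if $\zeta$ is a normally distributed vector with any mean, whose covariance has trace at least $\sigma^2$, then
$$
\mathbb P(\|\zeta\|<\delta\sigma)\le2\delta. \tag{10}
$$
This is Markov's inequality applied to $\mathbb Ee^{-\lambda\|\zeta\|^2}\le(2\lambda\sigma^2)^{-1/2}$ with $\lambda=1/(2\delta^2\sigma^2)$.

For a Gaussian vector $g$, put $\Phi(X,W):=\mathbb E\|Xg\wedge Wg\|^2$. This quantity can vanish for an orthonormal pair, but it cannot be small on both sides.

**Lemma 2.** *If $X,W$ are orthonormal, then $\Phi(X,W)\ge1$ or $\Phi(X^\top,W^\top)\ge1$.*

*Proof.* Wick's formula gives $\mathbb E\|Xg\|^2\|Wg\|^2=1+2\|XW^\top\|_F^2$. The matrix $M=X^\top W$ has trace zero, so $\mathbb E(g^\top Mg)^2=\|M\|_F^2+\operatorname{tr}M^2\le2\|M\|_F^2$. Hence
$$
\Phi(X,W)\ge1+2\|XW^\top\|_F^2-2\|X^\top W\|_F^2.
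$$
Transposing $X$ and $W$ exchanges the two norms. ∎

Let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^3$, and let $K$ be a large absolute constant, to be fixed in the next proof. For $\alpha\in[0,1]$ and $\eta\in(0,1]$, call a pair $P,Q\in\mathbb R^{n\times3}$ *$(\alpha,\eta)$-admissible* if
$$
\|P\|_F\le K,\qquad\|Q\|_F\le K/\eta,\qquad\rho(P)\ge\alpha/K,\qquad\nu(G)\ge1/K,
$$
where $G:=\{\theta:\|P\theta\|\ge1/K,\ \|P\theta\wedge Q\theta\|\ge1/2\}$.

**Lemma 3.** *Let $X,W$ be orthonormal with $\Phi(X,W)\ge1$. Suppose that $0<\eta\le\mu\le1$ and $\alpha\mu\le\rho(X)\le\mu$. Put $T:=I-(1-\mu)vv^\top$, where $v$ is a leading right singular vector of $X$. If $\Gamma\in\mathbb R^{n\times3}$ is Gaussian, then the pair*
$$
P=XT\Gamma/\mu,\qquad Q=WT\Gamma/\mu
$$
*is $(\alpha,\eta)$-admissible with probability at least $1/K$.*

*Proof.* Write $\bar X=XT/\mu$ and $\bar W=WT/\mu$. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $X$, those of $XT$ are $\mu\sigma_1,\sigma_2,\dots$. Thus $1\le\|\bar X\|_F^2\le2$. Also $\|\bar W\|_F\le1/\eta$.

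If $\sigma_1\ge1/2$, then $\rho(XT)\ge\min\{\rho(X),\mu\sigma_1\}\ge\rho(X)/2$. Otherwise $\mu\ge\rho(X)>1/2$, and $\rho(XT)\ge\mu\rho(X)\ge\rho(X)/2$. In both cases $\rho(\bar X)\ge\alpha/2$.

Next, let $S$ be symmetric and $S'=TST$. Then $\|S\|_F\le\mu^{-2}\|S'\|_F$ and $|\operatorname{tr}S-\operatorname{tr}S'|\le\|S\|_F$. Consequently,
$$
\mathbb E(g^\top Sg)^2=(\operatorname{tr}S)^2+2\|S\|_F^2\le2(\operatorname{tr}S')^2+4\|S\|_F^2\le2\mu^{-4}\,\mathbb E(g^\top S'g)^2.
$$
Summing over the coordinates of $Xg\wedge Wg$, each a quadratic form in $g$, gives $\Phi(\bar X,\bar W)\ge1/2$.

By Gaussian hypercontractivity, a quadratic polynomial $h$ satisfies $\|h\|_{L^4}\le3\|h\|_{L^2}$. So $V:=\|\bar Xg\wedge\bar Wg\|^2$ satisfies $\|V\|_{L^2}\le9\,\mathbb EV$, and the Paley–Zygmund inequality yields $\mathbb P(V\ge1/4)\ge1/324$. For each unit $\theta$, the vector $\Gamma\theta$ is Gaussian. With (10), we get $\mathbb E\,\nu(G)\ge1/324-2/K\ge1/400$ for large $K$. Hence $\nu(G)\ge1/800$ with probability at least $1/800$.

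Finally, let $x_1,x_2$ be the first two columns of $P$. Given $x_1$, the projection of $x_2$ onto $x_1^\perp$ has a covariance of trace at least $\rho(\bar X)^2$. By Markov's inequality and (10), except with probability $C/K_0$,
$$
\|P\|_F\le K_0,\qquad\|Q\|_F\le K_0/\eta,\qquad\|x_1\|\ge1/K_0,\qquad\operatorname{dist}(x_2,\mathbb Rx_1)\ge\alpha/(2K_0).
$$
These imply $\rho(P)\ge\|x_1\wedge x_2\|/\|P\|_F\ge\alpha/(2K_0^3)$. Take $K_0$ large and $K=2K_0^3$. ∎

For $\ell\ge1$, put $\mathcal R_\ell(\eta):=[\eta/\ell,2\ell\eta]\times(-\infty,-1/\ell]$. When $\eta\le1$, changing each coordinate by at most $\eta/(2\ell)$ sends $\mathcal R_\ell(\eta)$ into $\mathcal R_{2\ell}(\eta)$. Part (ii) below is a lower-tail bound in the spirit of Janson's inequality [10].

**Lemma 4.** *Let $(P,Q)$ be $(\alpha,\eta)$-admissible, and write $U(a):=\{\theta:(a^\top P\theta,a^\top Q\theta)\in\mathcal R_1(\eta)\}$. For independent Gaussian vectors $a_1,\dots,a_q$:*

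*(i) $\mathbb E\,\nu(U(a_1))\ge c\eta$;*

*(ii) with probability at least $1-e^{-cq\alpha}$, one has $\nu\big(\bigcup_iU(a_i)\big)\ge c\min\{1,q\eta\}$.*

*Proof.* Fix $\theta\in G$ and put $x=P\theta$, $w=Q\theta$. Let $a$ be Gaussian. Since $1/K\le\|x\|\le K$, the event $\langle a,x\rangle\in[\eta,2\eta]$ has probability between $c\eta$ and $K\eta$.

Condition on a value of $\langle a,x\rangle$ in this interval. Then $\langle a,w\rangle$ has mean at most $2\eta\|w\|/\|x\|\le2K^2$ and standard deviation $\|x\wedge w\|/\|x\|\ge1/(2K)$. It is therefore at most $-1$ with probability at least some $c_1>0$. The conditional covariance of $P^\top a$ has trace $\|\Pi P\|_F^2\ge\rho(P)^2$, where $\Pi$ projects onto $x^\perp$. By (10), $\|P^\top a\|\ge c_2\alpha$ except with conditional probability $c_1/2$.

It follows that the set
$$
E:=\{(a,\theta):\ \theta\in G\cap U(a),\ \|P^\top a\|\ge c_2\alpha\}
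$$
has product measure at least $c_3\eta$. This proves (i).

For (ii), assume $\alpha>0$. For fixed $\theta$, the section of $E$ has Gaussian measure at most $K\eta$. For fixed $a$, the section $E_a$ satisfies $\nu(E_a)\le\eta/(c_2\alpha)$, because $\langle P^\top a,\theta\rangle$ is uniformly distributed on $[-\|P^\top a\|,\|P^\top a\|]$. Put $U_i:=E_{a_1}\cup\dots\cup E_{a_i}$ and $U_0:=\emptyset$, and define
$$
\zeta_i:=\frac{c_2\alpha}\eta\,\nu(U_i\setminus U_{i-1})\quad\text{if }\nu(U_{i-1})\le\frac{c_3}{2K},\qquad\zeta_i:=1\quad\text{otherwise}.
$$
Then $\zeta_i\in[0,1]$. In the first case, the conditional mean of $\nu(U_i\setminus U_{i-1})$ given the past is at least $c_3\eta-K\eta\,\nu(U_{i-1})\ge c_3\eta/2$. So the conditional mean of $\zeta_i$ is always at least $\kappa:=c_2c_3\alpha/2$.

Since $e^{-t}\le1-t/2$ on $[0,1]$, we obtain $\mathbb E\exp(-\sum_i\zeta_i)\le e^{-q\kappa/2}$. Hence $\sum_i\zeta_i\ge q\kappa/4$ except with probability $e^{-q\kappa/4}$. On this event, $\nu(U_q)\ge\min\{c_3/(2K),\,c_3q\eta/8\}$. ∎

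The next statement is the core of the upper estimate. It allows some rows and columns of $Y$ to be deleted, which will be needed in Section IV.

**Proposition 1.** *Let $A,B\in\mathbb R^{p\times n}$ be independent Gaussian matrices and let $N$ be an integer with $s\le N\le rs$. With $C_1$ a large absolute constant, put*
$$
\alpha:=C_1NL/p,\qquad\beta:=C_1rsL/p,
$$
*and assume $\beta\le1/2$. With probability at least $1-Ce^{-s}$, the following holds. For all orthonormal $X,W\in\Sigma^{[r]}_{(s)}$ with $\rho(X)\ge2\alpha\beta$, and all $I,J\subseteq[p]$ of size at most $N$, there exist $i\notin I$ and $j\notin J$ such that*
$$
0<a_i^\top Xb_j\le\frac{8\beta}p,\qquad a_i^\top Wb_j\le-\frac1{16}\min\Big\{1,\frac{\rho(X)}\alpha\Big\}. \tag{11}
$$

*Proof.* Note that $N\le p/2$ and $1/p\le\alpha\le\beta$. Put $\delta:=1/(20np^3)$. Except with probability $2e^{-p/2}$, both $A$ and $B$ have operator norm at most $\sqrt n+2\sqrt p\le\sqrt{5np}$. For each $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\mu\ge\beta$, set $\eta_\mu:=\beta/(\mu p)$, so that
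$$
p^{-2}\le\eta_\mu\le1/p\le\mu.
$$

*Step 1: the rows of $A$.* Consider the $(\alpha,\eta_\mu)$-admissible pairs in which each matrix has at most $s$ nonzero rows. They lie in a union of $\binom ns^2$ balls of dimension $6s$ and radius $2Kp^2$. They therefore have a $\delta$-net, made of such pairs, of size at most $e^{CsL}$.

Apply Lemma 4(ii) to each net point, each $\mu$ and each $I$, using the rows outside $I$. There are at most $e^{CNL}$ cases, and each fails with probability at most $e^{-cp\alpha}=e^{-cC_1NL}$. Passing from a net point to a nearby pair changes $a_i^\top P\theta$ and $a_i^\top Q\theta$ by at most $\sqrt{5np}\,\delta\le\eta_\mu/2$. Thus, except with probability $Ce^{-s}$, every such admissible pair satisfies
$$
\nu\{\theta:\ (a_i^\top P\theta,a_i^\top Q\theta)\in\mathcal R_2(\eta_\mu)\text{ for some }i\notin I\}\ge cp\,\eta_\mu \tag{12}
$$
for the corresponding $\mu$ and for all $I$. The same holds for the rows of $B$.

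*Step 2: the rows of $B$.* Fix $I$, $J$ and a pair $(X,W)$ as in the statement, and suppose first that $\Phi(X,W)\ge1$. Let $\mu$ be the largest element of $\{1,\frac12,\dots\}$ not exceeding $\rho(X)/\alpha$. Either $\mu=1$ or $\mu>\rho(X)/(2\alpha)$. In both cases,
$$
\mu\ge\beta,\qquad\alpha\mu\le\rho(X)\le\mu,\qquad\mu\ge\tfrac12\min\{1,\rho(X)/\alpha\}.
$$
Condition on a matrix $A$ satisfying (12), and put
$$
\mathcal V:=\{b\in\mathbb R^n:\ \mu^{-1}(a_i^\top Xb,a_i^\top Wb)\in\mathcal R_2(\eta_\mu)\text{ for some }i\notin I\}.
$$
Take $T,\Gamma$ as in Lemma 3 and an independent $\theta\sim\nu$. That lemma and (12) give $\mathbb P(T\Gamma\theta\in\mathcal V)\ge cp\,\eta_\mu$.

The vector $T\Gamma\theta$ is distributed as $Tg$. Its density with respect to the standard Gaussian measure is
$$
b\mapsto\mu^{-1}\exp\big(-(\mu^{-2}-1)\langle b,v\rangle^2/2\big)\le\mu^{-1}.
$$
Hence $\mathcal V$ has Gaussian measure at least $c\mu p\,\eta_\mu=c\beta$. The probability that no $b_j$ with $j\notin J$ belongs to $\mathcal V$ is thus at most $e^{-c\beta p}=e^{-cC_1rsL}$.

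If $\Phi(X,W)<1$, Lemma 2 lets us transpose $X$ and $W$ and exchange the roles of $A$ and $B$. In either case, outside the failure event of Step 1 and an event of probability $e^{-cC_1rsL}$, there are $i\notin I$ and $j\notin J$ with
$$
\mu^{-1}(a_i^\top Xb_j,\ a_i^\top Wb_j)\in\mathcal R_2(\eta_\mu). \tag{13}
$$

*Step 3: all pairs.* By [1, Proposition 2], the set $\widetilde\Sigma$ can be covered by $\binom ns^2(9/t)^{r(2s+1)}$ balls of radius $t$. So the pairs $(X,W)$ in the statement have a $\delta$-net, made of such pairs, of size at most $e^{CrsL}$. For large $C_1$, a union bound gives (13) for all net points and all $I,J$.

Moving from a net point to a nearby pair changes each coordinate in (13) by at most $5np\delta/\mu\le\eta_\mu/4$. The result lies in $\mathcal R_4(\eta_\mu)$, which means that $0<a_i^\top Xb_j\le8\beta/p$ and $a_i^\top Wb_j\le-\mu/4$. Finally, $\rho$ is $1$-Lipschitz and $\delta\le\alpha\beta$, so the net point has $\rho$ at least $\rho(X)/2$. Its value of $\mu$ is therefore at least $\frac14\min\{1,\rho(X)/\alpha\}$, and (11) follows. ∎

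*Proof of Theorem 2.* Let $X\ne X'$ be consistent. Write $X'=\cos\varphi\,X+\sin\varphi\,W$ with $\varphi\in(0,\pi]$ and with $W\in\Sigma^{[2r]}_{(2s)}$ a unit matrix orthogonal to $X$.

To prove (8), apply Proposition 1 with $(2r,2s)$ in place of $(r,s)$, both capped at $n$, and with the smallest allowed $N$. At the resulting position $(i,j)$, consistency gives $a_i^\top X'b_j\ge0$. Then (9) yields
$$
\|X-X'\|_F\le128\,(\beta/p)\max\{1,\alpha/\rho(X)\},
$$
which is (8).

To prove (7), we use the relative Vapnik–Chervonenkis inequality [11, Theorem 5.1]. For a class of $\{0,1\}$-valued functions with growth function $\mathcal S$, and $p$ independent samples $a_i$, it implies that with probability at least $1-e^{-s}$,
$$
\mathbb Ef\le\frac2p\sum_if(a_i)+\frac{4(\ln\mathcal S(2p)+s+\ln4)}p\qquad\text{for all }f\text{ in the class}.
$$
Take the functions $a\mapsto\mathbf 1[\langle a,x\rangle>0>\langle a,x'\rangle]$ with $x,x'$ both $s$-sparse. By Sauer's lemma, the last term is at most $\varepsilon:=CsL/p$. We assume this inequality for both $A$ and $B$.

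Let $F(a,b):=\mathbf 1[a^\top Xb>0>a^\top X'b]$, and let $g,g'$ be independent Gaussian vectors. Consistency gives $F(a_i,b_j)=0$ for all $i,j$. The inequality for $A$ yields $\mathbb EF(g,b_j)\le\varepsilon$ for each $j$. The inequality for $B$, applied for each fixed $g$, then yields $\mathbb EF(g,g')\le3\varepsilon$.

On the other hand, apply Lemmas 2, 3 and 4(i) with $\mu=1$, $\alpha=0$ and $\eta=\varphi/4$. They show that $(g^\top Xg',g^\top Wg')\in\mathcal R_1(\varphi/4)$ with probability at least $c\varphi$. On this event $F(g,g')=1$, since otherwise (9) would give $\varphi\le\varphi/2$. Hence $\|X-X'\|_F\le\varphi\le C\varepsilon$. ∎

## III. Complex factors

By Theorem 1, no real factors can serve all of $\widetilde\Sigma$ at the rate $1/m$. A small change of the scheme does. Take $A=A_1+\mathrm iA_2$ and $B=B_1+\mathrm iB_2$, and record the $m=p^2$ bits
$$
Y=\operatorname{sgn}\operatorname{Re}(AXB^*)=\operatorname{sgn}(A_1XB_1^\top+A_2XB_2^\top). \tag{14}
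$$

**Corollary 1.** *Let $A_1,A_2,B_1,B_2\in\mathbb R^{p\times n}$ be independent Gaussian matrices with $p\ge CrsL$. With probability at least $1-Ce^{-s}$, all $X,X'\in\widetilde\Sigma$ that give the same bits (14) satisfy*
$$
\|X-X'\|_F\le C\,\frac{rs}m\ln(np).
$$

*Proof.* The bits (14) are the measurements (2) of the block-diagonal matrix $(X\oplus X)/\sqrt2$, taken with the factors $[A_1\ A_2]$ and $[B_1\ B_2]$. The map $X\mapsto(X\oplus X)/\sqrt2$ is an isometry into the unit sphere of $\Sigma^{[2r]}_{(2s)}$ in dimension $2n$. Every singular value of the image is repeated, so its distance to rank one is at least $1/\sqrt2$. Now apply (8). ∎

This recovers the upper bound in (1) with $4n\sqrt m$ Gaussian variables in place of $n^2m$. By the lower bound in (1), it is optimal up to the logarithm among all sensing maps.

## IV. Practical recovery

Finding a consistent element of $\widetilde\Sigma$ is a nonconvex problem. We avoid it by nesting the factors, an idea taken from [12], [13] and [1]. Let
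$$
A=A'A_0,\qquad B=B'B_0,
$$
where $A',B'\in\mathbb R^{p\times d}$ are independent Gaussian matrices. The matrices $A_0,B_0\in\mathbb R^{d\times n}$ are assumed to have restricted isometry constants $\delta_{26s}\le1/7$, which is possible with $d\asymp s\ln(en/s)$. The scheme is still of the form (2).

The decoder has two steps. The first is the nuclear-norm form [14] of the linear program of Plan and Vershynin [15].

1. With $\Lambda(M):=p^{-2}\langle Y,A'MB'^\top\rangle$, let $\widehat M\in\mathbb R^{d\times d}$ solve
$$
\text{minimize }\|M\|_*\quad\text{subject to}\quad\Lambda(M)=1,\quad Y_{ij}(A'MB'^\top)_{ij}\ge0\ \text{ for all }i,j.
$$
Put $\widehat Z:=\widehat M/\|\widehat M\|_F$.

2. Apply orthogonal matching pursuit with the matrix $A_0$ to each column of $\widehat Z$. Apply it with $B_0$ to each row of the result. Normalize to obtain $X'$.

Under our assumption, $24s$ iterations of orthogonal matching pursuit recover every $s$-sparse $z$ from $A_0z+e$ with error at most $C\|e\|$, and likewise for $B_0$ [16, Theorem 6.25].

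**Theorem 3.** *Put $H:=rd\ln^3p$ and assume $p\ge CH$ and $p\ge3$. With probability at least $1-Ce^{-d}$, every $X\in\widetilde\Sigma$ with $\rho(X)\ge CH/p$ is recovered with error*
$$
\|X-X'\|_F\le C\,\frac Hm.
$$

In this section, $a_i$ and $b_j$ denote the rows of $A'$ and $B'$. A *matching* is a set of positions $(i,j)$ lying in distinct rows and distinct columns. The entries on a matching are independent, which gives the following bound.

**Lemma 5.** *Let $k\le d$ and $N=kd\le p$. With probability at least $1-e^{-N}$, every matching $\mathcal M$ of size $N$ and every $R\in\mathbb R^{d\times d}$ of rank at most $k$ satisfy*
$$
\frac1N\sum_{(i,j)\in\mathcal M}|a_i^\top Rb_j|\le C\ln p\,\|R\|_F.
$$

*Proof.* For $\|R\|_F=1$, we have $\mathbb E\exp(\pm a_i^\top Rb_j/2)=\prod_l(1-\sigma_l(R)^2/4)^{-1/2}\le2/\sqrt3$. Hence $\mathbb E\exp(|a_i^\top Rb_j|/2)\le e$. For fixed $\mathcal M$ and $R$, the average therefore exceeds $t$ with probability at most $e^{N-Nt/2}$.

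There are at most $p^{2N}$ matchings, and the unit matrices of rank at most $k$ have a $\frac14$-net of size at most $36^{3N}$ [17, Lemma 3.1]. A union bound with $t=C\ln p$ handles the net. The difference between a unit matrix and its nearest net point splits into two orthogonal matrices of rank at most $k$, whose norms add up to at most $\sqrt2/4$. So the supremum over all unit matrices is at most $2t$. ∎

*Proof of Theorem 3.* Write $Z=\lambda A_0XB_0^\top$ with $\lambda>0$ and $\|Z\|_F=1$. Each singular value of $A_0XB_0^\top$ lies between $6/7$ and $8/7$ times that of $X$. Hence $\lambda\asymp1$ and $\rho(Z)\ge\frac34\rho(X)$.

Put $k:=\min\{d,\lceil C_2r\ln^2p\rceil\}$ with $C_2$ large, and $N:=kd$. We work on the event where the following hold:

- the conclusion of Lemma 5;
- the conclusion of Proposition 1 for $A',B'$, with $n=s=d$ and rank $\min\{2k,d\}$, so that $\alpha\le\beta\le CH/p$;
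- $\frac p2\|x\|\le\|A'x\|_1$ and $\|A'x\|\le3\sqrt p\,\|x\|$ for all $x\in\mathbb R^d$, and the same for $B'$.

The last item is standard for $p\ge Cd$ (see [18] for the $\ell_1$ bound) and fails with probability at most $Ce^{-cp}$.

*The error direction has small nuclear norm.* The operator norm bounds give $|\Lambda(M)|\le9\|M\|_F$ for all $M$. The $\ell_1$ bounds and Minkowski's inequality give
$$
p^2\Lambda(Z)=\sum_j\|A'Zb_j\|_1\ge\frac p2\sum_j\|Zb_j\|\ge\frac p2\Big(\sum_l\|B'Z^\top e_l\|_1^2\Big)^{1/2}\ge\frac{p^2}4.
$$
Thus $Z/\Lambda(Z)$ is feasible. Write
$$
\Delta:=\widehat M-Z/\Lambda(Z)=yZ+zW,
$$
where $z\ge0$ and $W\perp Z$ has unit norm. From $\Lambda(\Delta)=0$ we get $|y|\le36z$. If $z=0$, then $\widehat Z=Z$, so assume $z>0$.

Since $\widehat M$ has nuclear norm no larger than that of the rank-$r$ matrix $Z/\Lambda(Z)$, the usual cone inequality [19] gives $\|\Delta\|_*\le2\sqrt{2r}\,\|\Delta\|_F$. It follows that $\|W\|_*\le C\sqrt r$.

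*Reduction to low rank.* Split $W=W_0+W_1+\cdots$ into consecutive groups of $k$ singular values, and put $\omega:=\sum_{l\ge1}\|W_l\|_F$. Either $k=d$ and $\omega=0$, or
$$
\omega\le\|W\|_*/\sqrt k\le C/(\sqrt{C_2}\,\ln p).
$$
Set $W':=W_0-\langle W_0,Z\rangle Z$. This matrix is orthogonal to $Z$ and has rank at most $2k$. Since $W\perp Z$, we have $|\langle W_0,Z\rangle|\le\omega$. So $R:=W-W'$ is a sum of matrices of rank at most $k$ whose norms add up to at most $2\omega$. For large $C_2$, we obtain $\|W'\|_F\ge1/2$, and Lemma 5 shows that $|a_i^\top Rb_j|$ averages at most $1/64$ on every matching of size $N$.

The positions where $|a_i^\top Rb_j|>1/64$ therefore contain no matching of size $N$. Let $I$ and $J$ be the rows and columns of a maximal matching among these positions. Then $|I|,|J|<N$, and $|a_i^\top Rb_j|\le1/64$ whenever $i\notin I$ and $j\notin J$.

*Conclusion.* Our assumptions ensure $\beta\le1/2$ and $\rho(Z)\ge\alpha\ge2\alpha\beta$. Apply Proposition 1 to $Z$, $W'/\|W'\|_F$, $I$ and $J$. It gives a position with
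$$
0<a_i^\top Zb_j\le8\beta/p,\qquad a_i^\top Wb_j\le-\tfrac1{32}+\tfrac1{64}=-\tfrac1{64}.
$$
At this position $Y_{ij}=1$, so feasibility gives $a_i^\top\widehat Zb_j\ge0$. As $\widehat Z=\cos\varphi\,Z+\sin\varphi\,W$ for some $\varphi\in(0,\pi)$, (9) yields
$$
\|Z-\widehat Z\|_F\le512\,\beta/p\le CH/m.
$$
The columns of $\lambda XB_0^\top$ are $s$-sparse, so the first pass of Step 2 recovers this matrix with Frobenius error at most $CH/m$. The rows of $\lambda X$ are $s$-sparse, so the second pass recovers $\lambda X$ with error at most $CH/m$. Normalization changes the error by at most a constant factor. ∎

Now take $A'$ and $B'$ complex, as in (14). The bits are then real separable measurements of $Z\oplus Z$. Run Step 1 in dimension $2d$, where the same proof applies with rank $2r$, and pass the upper left block to Step 2. The condition on $\rho$ now holds automatically. For $p\ge CH$, every $X\in\widetilde\Sigma$ is therefore recovered with
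$$
\|X-X'\|_F\le C\,\frac{rs\ln(en/s)\,\ln^3m}{m}.
$$
In this range of $m$, the exponent $1/6$ of the practical scheme in [1] becomes $1$. The same exponent could be reached by inserting the algorithm of [6] into that scheme, but only by keeping its dense inner map.

Two points remain open when the rank is large. In the middle regime, the bounds (4) and (8) differ by a factor $r$ besides logarithms. Also, our bounds of order $1/m$ require $p\ge CrsL$, and we do not know whether they persist down to $p\asymp sL$.
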